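\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Cost of a Single Neuron in Dropout Neural Networks:\\
Exponential Lower Bounds and Depth Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under independent edge dropout, a ramp in one coordinate can be approximated
at depth three with a size that does not depend on its slope. We ask what
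happens when the ramp is rotated. The target is one clipped neuron on
$[0,1]^d$ with weights bounded by $\lambda$, and a single sampled ReLU
network must approximate it uniformly. For fixed retention, accuracy, and
confidence, we prove that the worst-case size at every depth $L\geq3$ is
\[
 d^{\Theta(1)}\min\bigl\{\exp(d^{\Theta(1/L)}),\
 \lambda^{\Theta(1/L)}\bigr\}.
\]
Thus a function computed by two ReLU units requires exponential size at
every constant depth once edges are dropped. Polynomial size for all slopes
requires depth $\Theta(\log d/\log\log d)$, as for parity in AND/OR
circuits. The lower bound allows arbitrary real weights, skip connections,
and any fixed positive success probability. It also gives a depth hierarchy
and an exponential separation between edge dropout and dropout of hidden
units. At depth three and high confidence, the slope-independent cost is
$e^{\Theta(d)}$. The constants in the exponents remain open.
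\end{abstract}
\noindent\textbf{Keywords:} dropout neural networks; random approximation;
depth separation; fault tolerance; lower bounds.

\section{Introduction}

Approximation theory usually treats the neuron as an elementary operation.
An affine function of $d$ inputs takes one layer and $d$ edges, whatever its
coefficients are, and the difficulty of a target comes from the number of
such operations it needs. This accounting fails when edges are deleted at
random. If each edge is retained with probability $p$, a unit with $d$
incoming edges receives the intended affine function with probability $p^d$.

Replication repairs this, at a cost that grows with the size of the
coefficients. Yao \cite{yao} observed that the growth can be avoided for a
bounded function of one coordinate. A window of arbitrarily small width has
a dropout approximation of depth three whose size is independent of that
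width. This is a main ingredient of the Sobolev rates in \cite{yao}. All
windows used there are parallel to the coordinate axes.

We ask whether the slope remains free when the direction is oblique. Let
$\sigma(t)=\max\{t,0\}$, and consider one side of a window, the ramp
\[
 f_{w,b}(x)=\rho(\langle w,x\rangle+b),\qquad
 \rho(t)=\sigma(1-\sigma(t)).
\]
It takes values in $[0,1]$, and for large $w$ it is a linear classifier with
a small margin. How large and how deep must a dropout network $F_R$ be to
satisfy
\begin{equation}\label{eq:success}
 \PP\Bigl\{\sup_{x\in[0,1]^d}|F_R(x)-f_{w,b}(x)|\leq\varepsilon\Bigr\}
 \geq1-\delta\,?
\end{equation}

The answer is that a network of depth $L$ must pay one of two prices: a
power $\lambda^{\Theta(1/L)}$ of the slope, or
$\exp(d^{\Theta(1/L)})$. Either price suffices, up to a polynomial in $d$.
In particular, no general procedure can make constant-depth ReLU networks
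tolerate edge dropout while keeping the depth constant and the size
polynomial. This fails already for networks with two hidden units and output
in $[0,1]$, at every retention probability below one.

Sections~\ref{sec:related} and~\ref{sec:mechanisms} describe earlier work
and the ideas behind the bounds. The results are stated in
Section~\ref{sec:main}, and the lower bound is proved in
Section~\ref{sec:lower}. Section~\ref{sec:modules} builds the modules that
are assembled in Section~\ref{sec:upper}.

\section{Related Work}\label{sec:related}

Independent edge dropout is the DropConnect model of Wan et al.\ \cite{wan}.
Manita et al.\ \cite{manita} prove universal approximation for it, using an
identity that writes a network as a signed combination of the expectations
of exponentially many masked subnetworks. The closest work is \cite{yao},
whose model we adopt. Lemmas~6.7 and~6.8 there apply that identity to small
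bounded circuits to remove the cost of the slope, and Lemma~6.1 approximates
affine functions by replication. Our two depth-three upper bounds are direct
adaptations of these constructions. The lower bounds of \cite{yao} come from
Sobolev capacity, output fluctuation, and cut sets. None of them forces
superpolynomial size for a ramp at fixed accuracy and confidence.

Reliable computation with randomly wired bundles of units goes back to von
Neumann \cite{vonneumann}, and our modules follow that scheme. For Boolean
gates of bounded fan-in, noise can increase depth by a constant factor
\cite{pippenger,evans}. Reischuk \cite{reischuk} treats unbounded fan-in.
He shows that threshold circuits can be made reliable at polynomial size
without losing their small depth when the error probabilities are known
exactly, and that this fails when they are unknown. Our obstruction holds
with $p$ known exactly; it comes from the real inputs. Zlokapa et al.\
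\cite{zlokapa} use medians to protect ReLU units whose outputs are erased at
a sufficiently small rate.

The bound $\exp(d^{\Theta(1/L)})$ has the form of H{\aa}stad's bound for
parity \cite{hastad}, although our proof uses no random restrictions. For
noiseless ReLU networks, depth separations include those of Telgarsky
\cite{telgarsky}, Krishnan and Mossel \cite{krishnan}, and Safran
\cite{safran}. Our target has three affine pieces and is easy without noise,
so those results do not apply to it. We do use the count of affine pieces
along a line, as in \cite{telgarsky}.

Two further ideas are borrowed. Lemma~\ref{lem:layer} extends the principle
that a low-dimensional subspace contains few binary vectors \cite{odlyzko},
and makes it quantitative through the maximal-volume choice of a basis
\cite{goreinov}. Converting real inputs to digits and then applying
small-weight threshold circuits \cite{ghr} is the approach of Vardi and
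Shamir \cite{vardi} for noiseless networks.

\section{Theoretical Contributions and Mechanisms}\label{sec:mechanisms}

\subsection{Why an oblique kink is expensive}

To make a sharp transition along the hyperplane $\sum_ix_i=d/2$, a network
needs a unit whose gradient is almost parallel to $(1,\ldots,1)$. We measure
progress by the number of available gradients needed to span this direction
approximately. At the input this number is of order $d$, and it must
eventually fall to one.

One masked layer reduces the number by at most a factor $O(\log S)$, where
$S$ is the size. To replace $m$ independent vectors by $k$ new ones, about
$m$ masks must take one of $S^{O(k)}$ patterns. This is unlikely when
$m\gg k\log S$. The argument allows all linear combinations of the new
gradients, so it also covers networks that detect their own deleted edges
and compensate for them. Iterating gives $d\leq(C\log S)^L$.

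\subsection{Why depth helps}

The constructions store a number as a very small perturbation of a constant
tag. If the tags are rationally independent, the constant part of a masked
sum reveals how many terms of each kind arrived. Two ReLU units can then
replace every incorrect sum by a constant. In this way we add $r$ numbers to
arbitrary precision with two layers and size $r^{O(r)}$, and a tree of such
additions removes the slope. For moderate slopes, it is cheaper to use the
same module to extract digits.

\section{Preliminaries and Main Results}\label{sec:main}

Throughout, $0<p<1$, $d\geq2$, $0<\varepsilon\leq1/4$, and $0<\delta<1$. Put
\[
 q=1-p,\qquad \mu=\max\{p,q\},\qquad \beta=\log(1/\mu).
\]

\begin{definition}[Independent edge dropout \cite{yao}]
A dropout network is a finite acyclic graph with $d$ inputs and one output.
A non-input unit $v$ has preactivation
$z_v=b_v+\sum_{u\to v}w_{uv}R_{uv}a_u$, where $a_u$ is the value of $u$.
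Hidden units have value $\sigma(z_v)$, and the output $F_R$ is its own
preactivation. The masks $R_{uv}$ are independent Bernoulli$(p)$ variables,
and biases are not masked. With $E$ edges and $U$ non-input units, the size
is $E+U+1$. Inputs form layer zero, and each unit lies one layer above its
highest predecessor, or in layer one if it has none. The depth is the
highest layer. Skip connections and arbitrary real weights are allowed.
\end{definition}

\begin{definition}[Size budget for ramps]
For $1\leq\lambda\leq\infty$, let $S_*(d,\lambda,L)$ be the least $S$ such
that every $f_{w,b}$ with $w\in\R^d$, $\|w\|_\infty\leq\lambda$, and
$b\in\R$ has a dropout network of size at most $S$ and depth at most $L$
satisfying \eqref{eq:success}.
\end{definition}

Unless stated otherwise, constants depend only on $p,\varepsilon,\delta$.

\begin{theorem}[Lower and upper size bounds]\label{thm:main}
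For every $L\geq3$, we have $S_*(d,\lambda,L)\geq d$ and
\begin{equation}\label{eq:lower}
 S_*(d,\lambda,L)\geq\frac s5
 \min\Bigl\{\exp\Bigl(\frac\beta{14}d^{1/j}\Bigr),\ \lambda^{1/(8j)}\Bigr\}
\end{equation}
with $(j,s)=(L,1-\delta)$. If $\delta<1-\mu$, then \eqref{eq:lower} also
holds with $(j,s)=(L-2,1-\mu-\delta)$. For finite $\lambda$, these bounds
hold for the single target
\[
 f_\lambda(x)=\rho\bigl(\lambda(x_1+\cdots+x_d-d/2)\bigr).
\]
Conversely, there is a constant $C$ such that, for all integers
$1\leq h\leq d$,
\begin{align}
 S_*(d,\lambda,3)&\leq\min\{e^{Cd},(d\lambda)^C\},\label{eq:three}\\
 S_*(d,\infty,2h+7)&\leq d^Cr^{Cr},
       \qquad r=\lceil d^{1/h}\rceil,\label{eq:tree}\\
 S_*(d,\lambda,8h+8)&\leq d^C\lambda^{C/h}.\label{eq:digits}
\end{align}
\end{theorem}

\begin{corollary}[Matching trade-off]\label{cor:match}
Let $\Psi_a=d^a\min\{\exp(a\,d^{a/L}),\lambda^{a/L}\}$. There are constants
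$c,C>0$ such that
\[
 \Psi_c\leq S_*(d,\lambda,L)\leq\Psi_C
 \qquad(d\geq2,\ 1\leq\lambda\leq\infty,\ L\geq3).
\]
For every sufficiently large fixed $a$, the least depth $L\geq3$ with
$S_*(d,\lambda,L)\leq d^a$ is, as $d\to\infty$ and uniformly in $\lambda$,
\[
 \Theta_a\Bigl(\min\Bigl\{1+\frac{\log\lambda}{\log d},\
                     \frac{\log d}{\log\log d}\Bigr\}\Bigr).
\]
\end{corollary}
\begin{proof}
Since $S_*\geq d\geq2$, a fixed power of $S_*$ is at least $d$ times the
minimum in \eqref{eq:lower} with $j=L$. This gives $\Psi_c\leq S_*$.
For $L<16$ the upper bound follows from \eqref{eq:three}. Otherwise take
$h=\min\{d,\lfloor L/16\rfloor\}$. If $h=d$, then $r=2$ and
\eqref{eq:tree} is polynomial in $d$. If $h<d$, then $h\geq L/32$ and
$r\log r\leq4d^{64/L}$, so \eqref{eq:tree} and \eqref{eq:digits} suffice.
Solving $\Psi_c\leq d^a$ and $\Psi_C\leq d^a$ for $L$ gives the last claim.
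\end{proof}

\begin{corollary}[Depth three and a depth hierarchy]\label{cor:hierarchy}
Let $\delta<1-\mu$. Then
\[
 \log S_*(d,\lambda,3)=\Theta\bigl(\min\{d,\log(d\lambda)\}\bigr).
\]
For every fixed $L\geq3$, as $d\to\infty$,
\[
 \log S_*(d,\infty,L)=\Omega(d^{1/(L-2)}),\qquad
 \log S_*(d,\infty,2L+5)=O(d^{1/(L-1)}\log d).
\]
Hence depth $2L+5$ is superpolynomially more efficient than depth $L$.
\end{corollary}
\begin{proof}
Combine $S_*\geq d$ and the case $j=L-2$ of \eqref{eq:lower} with
\eqref{eq:three}, and with \eqref{eq:tree} for $h=L-1$.
\end{proof}

We will repeatedly use the standard count for hyperplane arrangements. For
affine functions $A_1,\ldots,A_n$ on $\R^k$,
\begin{equation}\label{eq:arrangement}
 \bigl|\{(\ind[A_i(c)>0])_{i\leq n}:c\in\R^k\}\bigr|
 \leq\sum_{i\leq k}\binom ni\leq(n+1)^k.
\end{equation}

\section{Lower Bounds for Random Approximation}\label{sec:lower}

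Let $\nu=d^{-1/2}(1,\ldots,1)$. For a finite family $\mathcal Y$ in $\R^d$,
let $D_k(\mathcal Y)$ be the least Euclidean distance from $\nu$ to the span
of at most $k$ members of $\mathcal Y$. We first bound the effect of one
masked layer on this quantity.

\subsection{The effect of one layer}

\begin{lemma}[Sparse spans after masking]\label{lem:layer}
Let $\mathcal Y$ be a fixed family of vectors, and let $(E_v)_{v\in V}$ be
disjoint sets with union $E'$. For each $e\in E'$, fix a scalar multiple
$y_e$ of a member of $\mathcal Y$. With independent masks, put
$g_v=\sum_{e\in E_v}R_ey_e$. Let $S$ be an integer exceeding both
$|\mathcal Y|+|V|$ and $|E'|+|V|$. If $k,m\geq1$, $\eta>0$, and
$D_{k+m}(\mathcal Y)>3S\eta$, then
\[
 \PP\bigl\{D_k(\mathcal Y\cup\{g_v:v\in V\})\leq\eta\bigr\}
 \leq S^{3k}\mu^m.
\]
\end{lemma}
\begin{proof}
For $J\subseteq E'$, let $\vol(J)$ be the $|J|$-dimensional volume of the
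parallelepiped generated by $(y_e)_{e\in J}$, with $\vol(\emptyset)=1$.
For each $T\subseteq V$ and each integer vector $n=(n_v)_{v\in T}$ with
$0\leq n_v\leq|E_v|$, fix a set $J(T,n)\subseteq E_T:=\bigcup_{v\in T}E_v$
of largest volume subject to $|J\cap E_v|=n_v$ for all $v\in T$. These sets
do not depend on the masks.

Suppose the event occurs. There are $T_0\subseteq\mathcal Y$ and
$T\subseteq V$ with $|T_0|+|T|\leq k$, and a vector $c$ of nonzero
coefficients, such that
\begin{equation}\label{eq:residual}
 \Bigl\|\nu-\sum_{y\in T_0}c_yy-\sum_{e\in E_T}c_{v(e)}R_ey_e\Bigr\|
 \leq\eta.
\end{equation}
Here $v(e)$ is defined by $e\in E_{v(e)}$. Choose $J\subseteq E_T$ to maximize
\[
 \Phi(J)=\vol(J)\prod_{e\in J}\frac{|c_{v(e)}|}{3\eta}.
\]
The product depends only on the numbers $|J\cap E_v|$, so we may take
$J=J(T,n)$ for some $n$. Since $\Phi(J)\geq\Phi(\emptyset)=1$, the vectors
indexed by $J$ are independent. Adding or removing one element cannot
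increase $\Phi$. Writing $Y_J$ for their span, we obtain
\begin{align}
 \dist(c_{v(e)}y_e,Y_J)&\leq3\eta
           &&(e\in E_T\setminus J),\label{eq:outside}\\
 \dist(c_{v(e)}y_e,Y_{J\setminus\{e\}})&\geq3\eta
           &&(e\in J).\label{eq:inside}
\end{align}
By \eqref{eq:residual} and \eqref{eq:outside}, $\nu$ is within
$\eta+3\eta(S-1)\leq3S\eta$ of the span of $T_0$ and $Y_J$. The hypothesis on
$\mathcal Y$ therefore forces $|J|>m$.

Let $(y_e^*)_{e\in J}$ be the dual basis of $(y_e)_{e\in J}$ in $Y_J$. By
\eqref{eq:inside},
$\|y_e^*\|=1/\dist(y_e,Y_{J\setminus\{e\}})\leq|c_{v(e)}|/(3\eta)$.
Pairing \eqref{eq:residual} with $y_e^*$ gives
\begin{equation}\label{eq:decode}
 |A_e(c)-c_{v(e)}R_e|\leq|c_{v(e)}|/3\qquad(e\in J),
\end{equation}
where
\[
 A_e(c)=\Bigl\langle y_e^*,\ \nu-\sum_{y\in T_0}c_yy
       -\sum_{e'\in E_T\setminus J}c_{v(e')}R_{e'}y_{e'}\Bigr\rangle.
\]

Now fix a triple $(T_0,T,n)$ for which $J=J(T,n)$ has positive volume and
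more than $m$ elements. Condition on the masks outside $J$. Each $A_e$ is
then a fixed affine function of at most $k$ variables. Under
\eqref{eq:decode}, $R_e=1$ exactly when the nonzero numbers
$2A_e(c)-c_{v(e)}$ and $c_{v(e)}$ have the same sign. Thus $(R_e)_{e\in J}$
is determined by the signs of $|J|+|T|<S$ affine functions of $c$. By
\eqref{eq:arrangement}, at most $S^k$ mask vectors on $J$ satisfy
\eqref{eq:decode} for some $c$ with nonzero entries. Each has probability at
most $\mu^m$. Finally, there are at most $S^k$ pairs $(T_0,T)$, and at most
$S^k$ vectors $n$ for each pair. A union bound proves the lemma.
\end{proof}

\subsection{Gradients along a line}

In this subsection and the next, fix a dropout network with at least $d$
edges, an integer $S\geq8$ bounding its size, and an integer $j\geq1$ with
\begin{equation}\label{eq:small}
 \log S\leq\beta d^{1/j}/14.
\end{equation}
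The network has fewer than $S$ nodes, inputs included. It is convenient to
redefine the preactivation of the output as $F_R-1/2$.

For $x\in\R^d$, put $\chi_v(x)=\ind[z_v(x)>0]$. For the $i$th input, put
$\chi=1$ and let $g$ be the $i$th coordinate vector. Define the gradients
of the other nodes by
\[
 g_v(x)=\sum_{u\to v}w_{uv}R_{uv}\chi_u(x)g_u(x).
\]
Call the vector of all $\chi_v(x)$ in layers $1,\ldots,i$ the
\emph{$i$-pattern} at $x$. For a fixed mask, on the set of points with a
given $i$-pattern, every preactivation in layers up to $i+1$ agrees with one
affine function, whose linear part is $g_v$. Applying
\eqref{eq:arrangement} with $k=1$ to successive layers shows that at most
$S^i$ different $i$-patterns occur on any line.

\begin{lemma}[No gradient is close to the diagonal]\label{lem:line}
Let $\eta=\frac12(3S)^{-j}$, and fix a line in $\R^d$. With probability at
least $1-1/S$, every unit $v$ in layers $1,\ldots,j$ satisfies
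$\dist(\nu,\R g_v(x))>\eta$ at every point $x$ of the line.
\end{lemma}
\begin{proof}
Put $\Lambda=(\log S)/\beta\geq1$, $k_j=j$, and $\eta_j=\eta$. For
$i=j,\ldots,1$, define
\[
 m_i=\lceil5\Lambda k_i\rceil,\qquad k_{i-1}=k_i+m_i,\qquad
 \eta_{i-1}=3S\eta_i.
\]
Then $k_{i-1}\leq7\Lambda k_i$, so \eqref{eq:small} gives
$k_0\leq j(7\Lambda)^j\leq\frac12(14\Lambda)^j\leq d/2$. Also $\eta_0=1/2$.

Let $\mathcal Y_i(x)$ consist of the gradients in layers $0,\ldots,i$, and
let $G_i$ be the event that $D_{k_i}(\mathcal Y_i(x))>\eta_i$ on the whole
line. The event $G_0$ is certain, because $\nu$ has distance at least
$1/\sqrt2$ from the span of any $d/2$ or fewer coordinate vectors.

Condition on the masks entering layers below $i$, and suppose that $G_{i-1}$
holds. For each of the at most $S^{i-1}$ different $(i-1)$-patterns on the
line, the family $\mathcal Y_{i-1}$ is fixed. The gradients in layer $i$
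have the form in Lemma~\ref{lem:layer}, with $y_{uv}=w_{uv}\chi_ug_u$.
Therefore
\[
 \PP(G_{i-1}\setminus G_i)\leq S^{i-1}S^{3k_i}\mu^{m_i}
 \leq S^{i-1-2k_i}\leq S^{-j-1}.
\]
Summing over $i$ gives $\PP(G_j)\geq1-1/S$, and $G_j$ implies the claim.
\end{proof}

\subsection{The oblique-kink obstruction}

Complete $\nu$ to an orthonormal basis $\nu,\nu_1,\ldots,\nu_{d-1}$, and set
\[
 x(\xi,t)=(\tfrac12,\ldots,\tfrac12)+\sum_{l<d}\xi_l\nu_l+t\nu,\qquad
 \xi\in Q=\Bigl[-\frac1{4\sqrt d},\frac1{4\sqrt d}\Bigr]^{d-1}.
\]
For $0<\tau\leq1/4$, the segment $I_\xi=\{x(\xi,t):|t|\leq\tau\}$ lies in
$[0,1]^d$ and crosses the hyperplane $\sum_ix_i=d/2$. A unit $v$
\emph{switches} on $I_\xi$ if $\chi_v$ is not constant there.

\begin{theorem}[Most short crossings contain no kink]\label{thm:kink}
Let $\xi$ be uniform on $Q$ and independent of the masks. Under
\eqref{eq:small},
\[
 \PP\{\text{some unit in layers }1,\ldots,j\text{ switches on }I_\xi\}
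 \leq\frac1S+S^{6j}\tau.
\]
\end{theorem}
\begin{proof}
The conclusion of Lemma~\ref{lem:line} for the line through $I_\xi$ fails
with probability at most $1/S$. Fix the mask. We bound the proportion of
$\xi$ for which that conclusion holds and a unit nevertheless switches.

For such a $\xi$, choose a switching unit $v$ in the lowest possible layer
$i\leq j$. The $(i-1)$-pattern is constant on $I_\xi$. Hence $z_v$ agrees
there with the affine function $Z$ determined by this pattern. Its linear
part $g$ satisfies $\langle g,\nu\rangle\ne0$, and $Z$ vanishes somewhere on
$I_\xi$. Since $\|\nu-g/\langle g,\nu\rangle\|>\eta$, some $l<d$ satisfies
$|\langle g,\nu_l\rangle|\geq\eta|\langle g,\nu\rangle|/\sqrt d>0$. It
follows that
\begin{equation}\label{eq:nearzero}
 |Z(x(\xi,0))|\leq\tau|\langle g,\nu\rangle|
 \leq\frac{\tau\sqrt d}{\eta}|\langle g,\nu_l\rangle|.
\end{equation}

Fix $v$, $l$, and all coordinates of $\xi$ other than $\xi_l$. The point
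$x(\xi,0)$ moves on a line, so there are at most $S^{j-1}$ possibilities for
$Z$. For each one with $\langle g,\nu_l\rangle\ne0$, inequality
\eqref{eq:nearzero} confines $\xi_l$ to an interval of length
$2\tau\sqrt d/\eta$. The side of $Q$ is $1/(2\sqrt d)$. Integrating over the
other coordinates and summing over $v$ and $l$ bounds the proportion by
\[
 S\cdot d\cdot S^{j-1}\cdot\frac{4d\tau}{\eta}
 =8d^23^jS^{2j}\tau\leq S^{6j}\tau.\qedhere
\]
\end{proof}

\subsection{Application to the ramp}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The case $\lambda=\infty$ follows by monotonicity, so let $\lambda<\infty$.
Suppose a network of size $S_0$ and depth at most $L$ satisfies
\eqref{eq:success} for $f_\lambda$. When the other coordinates sum to $d/2$,
changing $x_i$ from zero to one changes $f_\lambda$ from one to zero. Every
input therefore has an outgoing edge, and there are at least $d$ edges.

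Put $S=\lceil4S_0/s\rceil$, so that $8\leq S\leq5S_0/s$. If $S_0$ is smaller
than the right side of \eqref{eq:lower}, then \eqref{eq:small} holds and
$\lambda\geq S^{8j}$. Take $\tau=2S/\lambda\leq1/4$. For every $\xi$, the
target equals one at $x(\xi,0)$ and zero at $x(\xi,1/\lambda)$. Every
successful mask thus satisfies
\begin{equation}\label{eq:jump}
 F_R(x(\xi,0))\geq\tfrac34,\qquad F_R(x(\xi,1/\lambda))\leq\tfrac14.
\end{equation}
We show that the event in Theorem~\ref{thm:kink} has probability at least
$s$. This gives the contradiction
\[
 s\leq\frac1S+\frac{2S^{6j+1}}\lambda\leq\frac3S<s.
\]
For $(j,s)=(L,1-\delta)$, the output itself switches by \eqref{eq:jump}.

Now let $(j,s)=(L-2,1-\mu-\delta)$. Call an assignment of the hidden masks
good if its conditional success probability exceeds $\mu$. Good assignments
have total probability at least $s$. Fix one, and write
$F_R=b+\sum_eR_e\phi_e$, where $e$ ranges over the output edges and the
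functions $\phi_e$ are now deterministic. If $|\phi_e(x)|>2\varepsilon$ at a
point of the cube, then at most one value of $R_e$ can succeed for each
choice of the other masks. The conditional success probability would be at
most $\mu$. Hence $|\phi_e|\leq1$ on the cube.

Suppose no hidden unit in layers up to $L-2$ switches on $I_\xi$. Then each
$\phi_e(x(\xi,t))$ is, up to a fixed sign, a convex function
$\psi:[-\tau,\tau]\to[0,1]$. Convexity gives
$|\psi(t)-\psi(0)|\leq t/\tau$ for $0\leq t\leq\tau$. For every output mask,
the two values in \eqref{eq:jump} therefore differ by less than
$S/(\lambda\tau)=1/2$, so no output mask succeeds. This is impossible for a
good assignment, which must consequently have a switch on every $I_\xi$.
\end{proof}

\section{Approximation of Basic Operations}\label{sec:modules}

We will draw some of the wiring and weights at random, independently of the
masks and of the input. We call this a \emph{random design}. The first lemma
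removes this extra randomness and reduces uniform approximation to an
estimate at one fixed input.

\subsection{From expectations to one uniform realization}

\begin{lemma}[Averaging a bounded unit]\label{lem:average}
Let $Y$ be a hidden unit in a random design of size at most $S$ and depth at
most $D$. Suppose $0\leq Y\leq1$ on the cube for every design and mask. For
$0<\alpha,\zeta<1$, there is a dropout network of depth at most $D+1$ and
size at most $(2dS/(p\alpha))^{C_0}\log(2/\zeta)$ such that
\[
 \PP\{\|F_R-\EE Y\|_\infty\leq\alpha\}\geq1-\zeta.
\]
The constant $C_0$ is absolute.
\end{lemma}
\begin{proof}
We may assume $D\leq S$. Let $Z=R_0Y$, with a fresh output mask $R_0$, and
take $F=(mp)^{-1}\sum_{i\leq m}Z_i$ for independent copies of both design
and masks. Consider the events $\{Z(x)>t\}$, indexed by rational
$(x,t)\in[0,1]^{d+1}$. On any $m$ realizations they induce at most
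$\Pi=(mS)^{(d+1)(D+1)}$ patterns. This follows by applying
\eqref{eq:arrangement} to each layer of the $m$ networks together, and then
to the comparisons with $t$.

The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl} states that,
for a family with this bound, some empirical frequency differs from its
probability by more than $\gamma$ with probability at most
$8\Pi e^{-m\gamma^2/32}$. Take $\gamma=p\alpha$, and choose $m$ to make this
at most $\zeta$. Such an $m$ exists within the stated size. Integration in
$t$ and continuity in $x$ give $\|F-\EE Y\|_\infty\leq\alpha$ with
probability at least $1-\zeta$. By Fubini's theorem, some fixed choice of
the $m$ designs has the same guarantee over the masks alone.
\end{proof}

An affine combination of several networks can be formed in one shared output
unit, without another layer.

\subsection{Registers and bits}

For the rest of this section the input $x$ is fixed. Each module uses fresh
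design choices and masks, and its guarantee is conditional on the values it
receives. All letters $R$ denote independent masks.

Fix an integer $r\geq2$ and a power of two $N$ such that
\begin{equation}\label{eq:N}
 \frac{p}{7\sqrt{rN}}\left(\frac{p}{12(1+\log_2N)}\right)^r\geq\frac2N.
\end{equation}
Taking logarithms shows that this holds whenever $N\geq r^{C_pr}$, for a
suitable $C_p$. Fix also $W\geq1$ and an integer
\begin{equation}\label{eq:K}
 K\geq C_p(N+W^2)^2.
\end{equation}
Each failure probability below is at most
$1/K+3K\exp(-c_pK/(N+W^2))$ for some $c_p>0$. We take $C_p\geq2$ large enough
that this is at most $2/K$. Each module has size $O((r+W)K^2)$.

Choose \emph{tags} $t_1,\ldots,t_r\in(1/4,1/2)$ such that
$1,t_1,\ldots,t_r$ are linearly independent over $\mathbb Q$. Choose
$\Gamma\geq2$ so that
\begin{equation}\label{eq:tags}
 \Gamma\Bigl|n_0+\sum_gn_gt_g\Bigr|\geq2
 \quad\text{for all nonzero }n\in\mathbb Z^{r+1}
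 \text{ with }\|n\|_\infty\leq2rK.
\end{equation}
Let $A\geq1$ bound the absolute values of all numbers, thresholds, and
errors used below. A \emph{scale} is a number $\kappa\ne0$ with
$|\kappa|\leq1/(16\Gamma rKA)$. The parameters $\Gamma,A,\kappa$ and the
error $\eta$ affect the weights but not the size.

\begin{definition}[Registers and bits]
A register is a set of $K$ units with a tag $t$ and a scale $\kappa$. It
\emph{holds $u$ with error $\eta$} if at least $K/N$ of its units are
\emph{live} and every other unit has value $0$ or $1$. Here a unit is live
if its value is $t+\kappa u'$ for some $u'$ with $|u'-u|\leq\eta$.
A \emph{clean bit} is a set of $K$ units that all have the same value in
$\{0,1\}$.
\end{definition}

Live values lie in $[1/8,5/8]$. If $K$ units are independently live with
probability at least $2/N$, the Chernoff bound shows that at least $K/N$ are
live, except with probability $e^{-K/(4N)}$. We use this in each
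construction of a register.

\subsection{Addition}

\begin{lemma}[Two-layer addition]\label{lem:add}
Let $r'\leq r$ registers with tags $t_1,\ldots,t_{r'}$ and common scale
$\kappa$ hold $u_1,\ldots,u_{r'}$ with error $\eta$. Fix signs $s_g$ and a
tag $t'$, and suppose $-\Gamma\kappa$ is also a scale. With probability at
least $1-2/K$, a two-layer module produces a register with tag $t'$ and
scale $-\Gamma\kappa$ that holds $\sum_gs_gu_g$ with error $rK\eta$.
\end{lemma}
\begin{proof}
Construct the $K$ output units independently, as follows. For each $g$,
choose $\alpha_g$ uniformly from $\{1/K,2/K,4/K,\ldots,N/K\}$. Connect each
unit of register $g$ independently with probability $\alpha_g$, and give the
connection a uniform random sign. Let $X$ be the masked signed sum, and use
the two units
\[
 a=\sigma\Bigl(1-t'+\Gamma\Bigl(X-\sum_gs_gt_g\Bigr)\Bigr),\qquad
 v=\sigma(1-R_0a).
\]
Let $n_0$ be the signed number of retained inputs with value one, and $n_g$
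the signed number of retained live inputs from register $g$. Then
\[
 X=n_0+\sum_gn_gt_g+\kappa u',\qquad
 \Bigl|u'-\sum_gn_gu_g\Bigr|\leq rK\eta,\qquad
 \Gamma|\kappa u'|\leq\tfrac18.
\]
Unless $n_0=0$ and $n_g=s_g$ for all $g$, condition \eqref{eq:tags} gives
$a=0$ or $a\geq1$, and hence $v\in\{0,1\}$. If these equalities hold, then
$v=1$ for $R_0=0$, while $v=t'-\Gamma\kappa u'$ is live for $R_0=1$.

It remains to bound the probability of the last case. Register $g$ has
$\ell_g\in[K/N,K]$ live units. With probability at least
$(1+\log_2N)^{-r}$, we have $1/2<\alpha_g\ell_g\leq1$ for every $g$.
Condition on such a choice. The probability that exactly one live unit of
register $g$ is connected and retained, and has sign $s_g$, is
\[
 \tfrac12\ell_gp\alpha_g(1-p\alpha_g)^{\ell_g-1}\geq\frac p{4e}\geq\frac p{12}.
\]
These events are independent of one another and of $n_0$.

The variable $n_0$ has mean zero and variance at most $rN$. Its
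characteristic function is a product of factors
$1-p\alpha_g+p\alpha_g\cos\vartheta$, which are nonnegative because
$\alpha_g\leq1/2$. Fourier inversion shows that zero is a most likely value.
By Chebyshev's inequality,
\[
 \PP\{n_0=0\}\geq\frac{3/4}{4\sqrt{rN}+1}\geq\frac1{7\sqrt{rN}}.
\]
Including the factor $p$ for $R_0$, condition \eqref{eq:N} shows that $v$ is
live with probability at least $2/N$.
\end{proof}

\subsection{Reading an input}

An input has no tag, so a deleted input edge looks like the input zero. The
next module distinguishes the two whenever the difference matters.

\begin{lemma}[Loading a register]\label{lem:load}
Let $u=ax_i$ with $0\leq a\leq A$. Fix a tag $t$, a negative scale $\kappa$,
and $\eta>0$. With probability at least $1-2/K$, a three-layer module
produces a register holding $u$ with error $\eta$.
\end{lemma}
\begin{proof}
Put $k=|\kappa|$, and draw one threshold $\theta$ uniformly from $[0,\eta]$.
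Each output unit $v$ has its own auxiliary units $y,n_1,\ldots,n_K$:
\begin{gather*}
 y=\sigma(t-Rku),\qquad
 n_l=\sigma(R_l'y+R_l''ku-t-k\theta),\\
 v=\sigma\Bigl(R_0y-\frac K{k\eta}\sum_lR_l'''n_l\Bigr).
\end{gather*}
Since $0\leq ku<t$, we have $y=t+\kappa Ru$ and
$n_l=R_l'R_l''(1-R)k\,\sigma(u-\theta)$.

If $u\leq\theta$, then $v=R_0(t+\kappa Ru)$ and $|Ru-u|\leq\eta$, so $v$ is
zero or live. Suppose $u\geq\theta+\eta/K$. If $R=1$, then
$v=R_0(t+\kappa u)$. If $R=0$, then $v=0$ as soon as one triple
$R_l'R_l''R_l'''$ equals one. This happens for all $K$ output units except
with probability $K(1-p^3)^K$. The remaining case
$\theta<u<\theta+\eta/K$ has probability at most $1/K$. Finally, $v$ is live
whenever $R=R_0=1$, which has probability $p^2\geq2/N$.
\end{proof}

\subsection{Comparison, threshold gates, and selection}

\begin{lemma}[Operations with bits]\label{lem:bits}
Each of the following modules succeeds with probability at least $1-2/K$.
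\begin{enumerate}
\item[(a)] \emph{Comparison, three layers.} Given a register holding $u$
with error $\eta>0$ and a constant $\theta$ with $|u-\theta|\geq2\eta$, it
produces the clean bit $\ind[\kappa(u-\theta)<0]$.
\item[(b)] \emph{Threshold gate, two layers.} Given clean bits $\chi_i$ and
integers $a_i,\theta$ with $\sum_i|a_i|\leq W$, it produces the clean bit
$\ind[\sum_ia_i\chi_i<\theta]$.
\item[(c)] \emph{Selection, one layer.} Given $B\leq pN/2$ clean bits
$\chi_i$, exactly one of which equals one, and constants $c_i$, it produces
a register with any prescribed tag and scale that holds $\sum_ic_i\chi_i$
with error zero.
\end{enumerate}
The output units in (a) and (b) lie in $[0,1]$ for all inputs and masks.
\end{lemma}
\begin{proof}
Modules (a) and (b) first form $K$ nonnegative units $z_l$. They end with $K$
independently masked copies of $\sigma(1-\sum_lR_lz_l)$, which always lie in
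$[0,1]$. These copies all equal one if every $z_l$ vanishes. If at least
$pK/(2N)$ of the $z_l$ are at least one, they all vanish, except with
probability $Kq^{pK/(2N)}$.

For (a), give each register unit $v$ its own units
\[
 n_l=\sigma(R_l'v-\tfrac34)\quad(l\leq K),\qquad
 z=\sigma\left(\frac{Rv-t-\kappa\theta-4\sum_lR_l''n_l}{|\kappa|\eta}\right).
\]
Note that $t+\kappa\theta>0$. Thus $v=0$ gives $z=0$, and $v=1$ gives $z=0$
except with probability $(1-p^2)^K$. If $v$ is live, every $n_l$ vanishes.
Then $z=0$ when $\kappa(u-\theta)<0$, and $z\geq R$ when
$\kappa(u-\theta)>0$. At least $pK/(2N)$ live units have $R=1$, except with
probability $e^{-pK/(8N)}$.

For (b), use $K$ independent copies of
\[
 z=\sigma\Bigl(4\Bigl(\sum_i\frac{a_i}{pK}\sum_{l\leq K}R_{il}\chi_i
                  -\theta+\frac12\Bigr)\Bigr),
\]
where $l$ ranges over the units of the bit $\chi_i$. By Hoeffding's
inequality, the double sum is within $1/4$ of $\sum_ia_i\chi_i$, except with
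probability $2\exp(-p^2K/(8W^2))$. In that case $z=0$ if
$\sum_ia_i\chi_i<\theta$, and $z\geq1$ otherwise.

For (c), each output unit chooses $i$ uniformly and computes
$\sigma((t+\kappa c_i)R\chi_i)$ from one unit of that bit. It is live with
probability $p/B\geq2/N$, and is zero otherwise.
\end{proof}

\section{Approximation of Ramps}\label{sec:upper}

We now prove the upper bounds in Theorem~\ref{thm:main}. Fix $f=f_{w,b}$,
and write $u_i=|w_i|x_i$ and $w_i=s_i|w_i|$ with $s_i\in\{-1,1\}$. The two
deep constructions use the identity
\begin{equation}\label{eq:ramp}
 \rho(z)=\PP\{z<\xi_0\},\qquad \xi_0\text{ uniform on }[0,1].
\end{equation}
The variable $\xi_0$ is part of the random design.

\subsection{Three layers}

\begin{proof}[Proof of \eqref{eq:three}]
For $U\subseteq\{1,\ldots,d\}$, let
\[
 Y_U=\sigma\Bigl(1-R_0\,\sigma\Bigl(b+\sum_{i\in U}R_iw_ix_i\Bigr)\Bigr),
 \qquad a_U=p^{-d}(-q)^{d-|U|}.
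\]
Every function $g$ of one mask satisfies
$p^{-1}\EE g(R)-p^{-1}qg(0)=g(1)$. Applying this in each coordinate gives the
identity of \cite{manita} in the form $\sum_Ua_U\EE Y_U=q+pf$. Moreover,
$\sum_U|a_U|\leq(2/p)^d$. Apply Lemma~\ref{lem:average} to each $Y_U$ with
$\alpha=p\varepsilon(p/2)^d$ and $\zeta=2^{-d}\delta$, and combine the
outputs. This gives depth three and size $e^{Cd}$.

For the polynomial bound, assume $\lambda<\infty$ and $|b|\leq d\lambda+1$,
since $f$ is constant for larger $|b|$. Put $z=\langle w,x\rangle+b$, so that
$f=1-\sigma(z)+\sigma(z-1)$. The replication module of \cite{yao},
\[
 H=\sigma\Bigl(b+\sum_i\frac{w_i}{mp^2}\sum_{l\leq m}
                  R_{il}'\sigma(R_{il}x_i)\Bigr),
\]
has a preactivation with mean $z$ and variance at most $d\lambda^2/(mp^2)$.
For $m=\lceil16d\lambda^2/(p\varepsilon)^2\rceil$, it follows that
$|\EE H-\sigma(z)|\leq\varepsilon/4$. Also $0\leq H\leq V:=3d\lambda/p^2$.
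Apply Lemma~\ref{lem:average} to $H/V$, with $\alpha=\varepsilon/(4V)$ and
$\zeta=\delta/2$. Treat $\sigma(z-1)$ in the same way and combine the outputs.
\end{proof}

\subsection{A construction independent of the slope}

\begin{proof}[Proof of \eqref{eq:tree}]
Take a rooted tree with $d$ leaves, all at distance $h$ from the root, and
at most $r=\lceil d^{1/h}\rceil$ children per vertex. Load $u_i$ at the
$i$th leaf. Place an addition module at each internal vertex, using the
signs $s_i$ just above the leaves and positive signs elsewhere. The $g$th
child of a vertex has tag $t_g$. Compare the register at the root with
$\theta=\xi_0-b$. There are $G\leq d+dh+1\leq3d^2$ modules.

Let $W=1$ and $A=\|w\|_1+|b|+1$. Take the least power of two
$N\geq r^{C_pr}$ and the least integer $K\geq8G/\varepsilon$ satisfying
\eqref{eq:K}. Choose the initial scale $\kappa_0<0$ so small that
$\Gamma^h\kappa_0$ is still a scale. Choose the initial error $\eta_0$ so
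that $\eta:=(rK)^h\eta_0=\varepsilon/16$.

Fix $x$. If the loading and addition modules succeed, the root holds
$\langle w,x\rangle$ with error $\eta$. The margin condition for the
comparison fails with probability at most $4\eta$. Except with probability
$2G/K+4\eta\leq\varepsilon/2$, a fixed output unit $Y$ of the comparison
therefore equals $\ind[\langle w,x\rangle+b<\xi_0]$ or its complement,
according to the known sign of the last scale. By \eqref{eq:ramp}, the
corresponding function $\EE Y$ or $1-\EE Y$ is within $\varepsilon/2$ of $f$
at every $x$.

The design has depth at most $3+2h+3$ and size $O(GrK^2)$.
Lemma~\ref{lem:average}, with $\alpha=\varepsilon/2$ and $\zeta=\delta$, gives
depth at most $2h+7$ and size at most $d^Cr^{Cr}$.
\end{proof}

\subsection{A construction for moderate slopes}

We use the following theorem of Goldmann, H{\aa}stad, and Razborov
\cite{ghr}. Every linear threshold function of $n\geq2$ Boolean variables,
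with arbitrary weights, is computed by a depth-two circuit of $n^{O(1)}$
threshold gates with integer weights of magnitude $n^{O(1)}$.

\begin{proof}[Proof of \eqref{eq:digits}]
Let $\lambda<\infty$, $\Delta=\varepsilon/(16d)$, and
$B=\lceil(2+\lambda/\Delta)^{1/h}\rceil$. Draw independent shifts $\xi_i$
uniformly from $[0,\Delta]$, and write
\[
 M_i=\Bigl\lfloor\frac{u_i+\xi_i}\Delta\Bigr\rfloor
    =\sum_{l=0}^{h-1}a_{il}B^l,\qquad a_{il}\in\{0,\ldots,B-1\}.
\]
Then $|\Delta M_i-u_i|\leq\Delta$. Load each $u_i$ with tag $t_1$, and extract
its digits in the order $l=h-1,\ldots,0$.

At step $l$, the register holds
$u_{il}=u_i-\Delta\sum_{l'>l}a_{il'}B^{l'}$. For $1\leq a<B$,
\[
 a_{il}\geq a\quad\Longleftrightarrow\quad u_{il}\geq aB^l\Delta-\xi_i.
\]
Thus $B-1$ comparisons give these bits, up to a known complementation.
Threshold gates with at most two inputs then give the bits $\ind[a_{il}=a]$.
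A selection module, with tag $t_2$ and the current scale, produces
$-\Delta a_{il}B^l$. Adding this to $u_{il}$ gives the next register, again
with tag $t_1$. One step uses $3+2+1+2=8$ layers.

Since $M_i=\sum_l\sum_{a\geq1}B^l\ind[a_{il}\geq a]$, the bit
\[
 Y^*=\ind\Bigl[\Delta\sum_is_iM_i+b<\xi_0\Bigr]
\]
is a linear threshold function of at most $dhB$ comparison bits. The quoted
theorem and Lemma~\ref{lem:bits}(b) compute it in four more layers. Both the
weight bound $W$ and the total number $G$ of modules are $(dhB)^{O(1)}$.

Take $r=2$, $A=B^h\Delta+1$, and the least power of two
$N\geq\max\{2^{2C_p},2B/p\}$. Choose $K$ and $\kappa_0$ as in the preceding
proof, and choose $\eta_0$ so that
$\eta:=(2K)^h\eta_0=\varepsilon\Delta/(32d)$. Every comparison for coordinate
$i$ has margin at least $\dist(u_i+\xi_i,\Delta\mathbb Z)$. At a fixed $x$,
some margin is below $2\eta$ with probability at most
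$4d\eta/\Delta=\varepsilon/8$. Module failures contribute at most
$2G/K\leq\varepsilon/4$. Since $\rho$ is $1$-Lipschitz, \eqref{eq:ramp} gives
$|\EE Y^*-f(x)|\leq d\Delta=\varepsilon/16$.

A fixed output unit $Y$ of the last gate therefore satisfies
$|\EE Y-f|\leq\varepsilon/2$ everywhere. Lemma~\ref{lem:average} gives depth
at most $3+8h+4+1$ and size $(dhB)^{O(1)}$. Since $h\leq d$ and
$B\leq Cd\lambda^{1/h}$, this proves the bound.
\end{proof}

\section{Discussion}

The obstruction is specific to independent masks on edges. Suppose instead
that each hidden unit is retained with probability $p$, with inputs always
retained. A copy of the two-unit circuit then contributes
$R_2\sigma(1-R_1\sigma(\langle w,x\rangle+b))$, which is identically $f$,
$1$, or $0$ with probabilities $p^2$, $pq$, and $q$. By Hoeffding's
inequality, an affine function of the average of
$O(p^{-4}\varepsilon^{-2}\log(2/\delta))$ copies satisfies
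\eqref{eq:success}. This network has depth three and size $O(d)$ for every
slope. Theorem~\ref{thm:main} therefore separates the two forms of dropout
exponentially at every constant depth.

The lower bound survives two weakenings of the problem. First, suppose
accuracy is required only at each input separately, with failure probability
$\delta<1/2$. Then \eqref{eq:jump} holds with probability at least
$1-2\delta$ for each $\xi$, and the same proof gives \eqref{eq:lower} with
$(j,s)=(L,1-2\delta)$. Second, the deletion rate may tend to zero. For
$q=d^{-1/(2L)}\leq1/2$ we have $\beta\geq q$, so the exponential term in
\eqref{eq:lower} is still at least $\exp(d^{1/(2L)}/14)$.

The results also have limits. By \eqref{eq:three}, superpolynomial size
occurs only for superpolynomial slopes. The difficulty is confined to a thin
slab, so we obtain no comparable bound for mean-square error under Lebesgue
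measure. The upper constructions use skip connections and weights of
unrestricted magnitude and precision, and their wiring is obtained by an
averaging argument.

The main remaining gap is in the power of $d$. At high confidence and fixed
$L\geq9$, we know that $\log S_*(d,\infty,L)$ lies between constant multiples
of $d^{1/(L-2)}$ and $d^{1/\lfloor(L-7)/2\rfloor}\log d$. The factor of two
comes from the addition module, which spends one ReLU on sums that are too
small and another on sums that are too large. We do not know whether both
layers are necessary.

\subsection{Conclusion}

Under edge dropout, a sharp transition is inexpensive along a coordinate
axis and exponentially expensive along the diagonal, at every constant
depth. A masked layer can combine only logarithmically many independent
directions at high precision. Tagged addition nearly attains this rate, so
the depth needed to implement an arbitrary clipped neuron at polynomial size
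is of order $\log d/\log\log d$.

\end{document}
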